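# The Least Lyapunov Exponent Near the Leader Determines the Long-Delay Robustness Margin of Lipschitz Strict-Feedback Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, on the exponential scale, how much uncertainty cooperative output regulation can tolerate under a long input delay $D$. The followers are known, smooth, globally Lipschitz strict-feedback systems of any order, and the leader is quasi-periodic. The uncertainty consists of a time-varying delay mismatch, a matched disturbance and an initial error, each of size $\varepsilon$. The designer chooses the nominal initial state and input history, so the task is to maintain regulation.

For all but countably many tolerances $\rho>0$, the largest $\varepsilon\le1$ for which some causal controller keeps the asymptotic error within $\rho$ is shown to be $\exp(-\max\{\lambda(\rho),0\}D+o(D))$. Here $\lambda(\rho)$ is the least top Lyapunov exponent among follower motions whose output stays within $\rho$ of the leader. No hyperbolicity is assumed. A periodic event-triggered predictor with any sampling period attains this exponent. If $\rho$ is small and the steady-state input is not constant, the delay mismatch alone gives the same exponent. For first-order followers, $\lambda$ is explicit.

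## I. Introduction

In cooperative output regulation (COR), a group of followers must track a leader that only some of them can observe [2]. When commands reach the actuators after a long delay, the standard remedy is predictor feedback. Zheng, Ahn, Jiang, Yan and Shi [1] combined it with asynchronous periodic event-triggered communication for globally Lipschitz followers. Their delay may have any length, provided that it is known to within a sufficiently small constant. The error then approaches a set that shrinks with the mismatch. Neither the largest tolerable mismatch nor the best residual error is determined there. Yet these quantities decide whether a long delay can really be compensated.

Robustness of particular predictor laws to delay perturbations is established in [3], [4]. Predictors with sampled measurements are studied in [5], [6]. These works give sufficient conditions. Achievable delay margins are studied for linear plants under linear time-invariant control in [7]–[9], while time-varying controllers can tolerate any prescribed range of constant delays for such plants [10]. In chaos control, the product of delay and Lyapunov exponent is known to limit particular schemes near a given orbit [11]. The closest nonlinear limits valid for all controllers concern data rates [12], where an exact formula is available for uniformly hyperbolic control sets [13]. We are not aware of a corresponding law for delay compensation.

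There are three obstacles.

1) Linearization along the leader can give the wrong answer. A follower that is allowed an error $\rho$ may use it to move through less unstable states.

2) Sensitivity does not imply escape. A nonlinear flow can stretch a set exponentially and fold it back, as on a chaotic attractor. A large Jacobian therefore does not by itself force a large error.

3) A delay mismatch acts only through variations of the input, and the controller chooses that input.

The contributions are as follows, for the systems and the initialization described in Section II.

- A periodic event-triggered predictor is centered on a nearly least unstable motion close to the leader (Theorem 1).
- No causal controller has a better exponent (Theorem 2). The main step is an inequality for minors of transition matrices, which excludes folding (Proposition 3).
- Together these results give the exact exponent of the margin and the limit of the optimal error, outside countable sets of parameter values (Theorem 3).

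*Notations.* Norms are Euclidean. For an $n\times n$ matrix $M$, the singular values are $\sigma_1(M)\ge\dots\ge\sigma_n(M)$, the $k$th exterior power is $\wedge^kM$, and $p_k(M)$ is the leading principal $k\times k$ minor. We write $\operatorname{osc}_Iw=\sup_Iw-\inf_Iw$. Positive constants $C,c$ may change from line to line and never depend on $D$ or $\varepsilon$. We use the standard fact that weak convergence of uniformly bounded additive inputs, or of uniformly bounded coefficient matrices, gives uniform convergence of solutions on compact intervals.

## II. Problem formulation

The leader is
$$\dot v=Sv,\qquad y_0=Fv\in\mathbb R, \tag{1}$$
where the eigenvalues of $S$ are semisimple and have zero real part. Thus $y_0$ is almost periodic. For each $\delta>0$ there is $l(\delta)$ such that every interval of length $l(\delta)$ contains a *$\delta$-almost period*, that is, a number $a$ with $\sup_t|y_0(t+a)-y_0(t)|\le\delta$.

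There are $N$ followers, and the communication graph has a spanning tree rooted at the leader. As in [1], the followers are dynamically decoupled. Their orders, models and delays may differ. We omit the follower index and write
$$
\begin{aligned}
\dot X_j&=X_{j+1}+f_j(X_1,\dots,X_j),\qquad j<n,\\
\dot X_n&=f_n(X)+U(t-D-\tilde D(t))+d(t),\\
e&=X_1-y_0 .
\end{aligned}\tag{2}
$$
The corresponding delay-free system is written as
$$\dot X=f(X)+Bw,\qquad B=(0,\dots,0,1)^{\mathrm T}. \tag{3}$$
The map $f$ is known and smooth, and its Jacobian $J=\partial f/\partial X$ satisfies $\|J\|\le\ell$. This covers the smooth first-order, high-order and strict-feedback models of [1].

A *design* consists of a nominal initial state $X^0$, an input history $U(t)$ for $t<0$, and a deterministic rule that computes $U(t)$ from the leader and from $X|_{[0,t]}$. Inputs are right-continuous and locally bounded. There is no other restriction on the rule.

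An *uncertainty of level* $\varepsilon\in(0,1]$ consists of Borel functions $\tilde D,d$ and an initial state such that
$$0\le\tilde D(t)\le\varepsilon,\qquad |d(t)|\le\varepsilon,\qquad \|X(0)-X^0\|\le\varepsilon .$$
The optimal error and the margin are
$$
\begin{aligned}
E(D,\varepsilon)&=\inf_{\text{designs}}\ \sup_{\text{uncertainties}}\ \limsup_{t\to\infty}|e(t)|,\\
\varepsilon^*(D,\rho)&=\sup\{\varepsilon\in(0,1]:E(D,\varepsilon)\le\rho\}.
\end{aligned}
$$
Let $E_{\rm m}$ and $\varepsilon^*_{\rm m}$ denote these quantities when the mismatch acts alone, that is, when $d=0$ and $X(0)=X^0$. Clearly $E_{\rm m}\le E$ and $\varepsilon^*_{\rm m}\ge\varepsilon^*$.

**Problem 1.** As $D\to\infty$, find the decay exponent of the margin and the limit of the optimal error at level $\varepsilon=e^{-RD}$. Attain them with a distributed periodic event-triggered design.

Every smooth $y:\mathbb R\to\mathbb R$ is the output of a unique solution $r$ of (3), with input $u_r$:
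$$r_1=y,\qquad r_{j+1}=\dot r_j-f_j(r_1,\dots,r_j),\qquad u_r=\dot r_n-f_n(r).$$
The map $(y,\dot y,\dots,y^{(n-1)})\mapsto r$ is a smooth triangular bijection of $\mathbb R^n$. For $y=y_0$, the input is the *steady-state input* $u_0$.

We call $r$ a *$\rho$-motion* if $|y-y_0|\le\rho$ on $\mathbb R$. Let $\Phi_r(t,s)$ be the transition matrix of $\dot\xi=J(r(t))\xi$. For $\rho\ge0$, define
$$\lambda(\rho)=\liminf_{\tau\to\infty}\frac1\tau\inf\big\{\ln\|\Phi_r(t+\tau,t)\|:\ t\in\mathbb R,\ r\text{ a }\rho\text{-motion}\big\}. \tag{4}$$
This function is nonincreasing and takes values in $[-\ell,\ell]$.

**Remark 1.** Problem 1 concerns maintaining regulation. Global attraction under persistent uncertainty is not claimed. The lower bounds on the error hold for every initialization. They use time-varying uncertainty and do not apply to an unknown constant mismatch acting alone.

Call a measurable $A(t)$ *admissible* if it takes values in the closed convex hull of $J(\mathbb R^n)$. For two solutions $X,X'$ of (3), the difference $\xi=X-X'$ satisfies
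$$\dot\xi=A(t)\xi+B(w-w'),\qquad A(t)=\int_0^1J\big(\theta X(t)+(1-\theta)X'(t)\big)\,d\theta, \tag{5}$$
and this $A$ is admissible. The next lemma follows from the high-gain scaling of [14], [15].

**Lemma 1.** For every sufficiently small $h>0$, the following hold.

1) Solutions of $\dot\xi=A(t)\xi$ satisfy $\max_{[t,t+h]}\|\xi\|\le C\max_{[t,t+h]}|\xi_1|$, uniformly over admissible $A$.

2) There is a gain $K$ such that $\dot\xi=(A(t)+BK)\xi$ is exponentially stable, uniformly over admissible $A$.

3) There are $c>0$ and disjoint closed intervals $I_1,\dots,I_n\subset[0,h]$ of equal positive length with the following property. Fix $t$, $X(t)$, a bounded input $w$, and bounded functions $\eta_j\ge0$ supported in $t+I_j$ with common integral $q>0$. Then the states of (3) reached at time $t+h$ under the inputs $w+\sum_j\theta_j\eta_j$, $\theta\in[0,1]^n$, contain a ball of radius $cq$.

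If $n=1$, then 3) holds for every $h>0$ with $I_1=[0,h]$.

*Proof.* See Appendix A. ∎

## III. Distributed construction of the reference motion

The links carry exact real-valued messages and the agents share a time axis, as in [1]. Link $(j,i)$ has its own sampling period $T^{ij}$. The leader sends $S$ and one time-stamped value of $v$. Each follower forwards this message once, at the next sampling instant of each outgoing link. After at most $N\max T^{ij}$ time units, every follower can evaluate $y_0$ at any time. This exchange takes place before the input history is loaded.

Each follower then constructs its own reference.

**Proposition 1.** Let $0\le\rho'<\rho$ and $\mu>\lambda(\rho')$. There is a bounded $\rho$-motion $r$, with bounded Lipschitz input $u_r$, such that
$$\|\Phi_r(t,s)\|\le Ce^{\mu(t-s)},\qquad t\ge s. \tag{6}$$

*Proof.* See Appendix B. ∎

## IV. Periodic event-triggered control law

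### A. Design of the control law

Fix any sampling period $T>0$ and put $t_k=kT$. At $t_k$, the sensor evaluates $X(t_k)-r(t_k)$. It transmits this value if $k=0$, or if the value differs in norm from the last transmitted one by more than $\varepsilon$. Let $\phi_k$ be the value held by the controller after this test.

Take $X^0=r(0)$, and $U(t)=u_r(t+D)$ for $t<0$. With $K$ from Lemma 1, define the $k$th predictor on $[t_k,t_{k+1}+D]$ and the control by
$$
\begin{aligned}
\frac{d\hat X_k}{ds}&=f(\hat X_k)+BU(s-D),\qquad \hat X_k(t_k)=r(t_k)+\phi_k,\\
U(t)&=u_r(t+D)+K\big(\hat X_k(t+D)-r(t+D)\big),\qquad t\in[t_k,t_{k+1}).
\end{aligned}\tag{7}
$$
Up to $s=t_k+D$ the predictor uses past inputs. After that it follows the nominal closed loop. Hence (7) is causal. It is a sampled predictor of the usual kind [5], applied to $r$ in place of the leader.

**Theorem 1.** Let $0\le\rho'<\rho$ and $T>0$.

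1) If $R>\max\{\lambda(\rho'),0\}$, there is a reference $r$ such that, for all large $D$, the law (7) gives $|e(t)|\le\rho$ for all $t\ge0$ under every uncertainty of level $e^{-RD}$.

2) If $\lambda(\rho')<0$, the same conclusion holds for all $D>0$ at a positive level that does not depend on $D$.

In both cases, states and inputs are bounded uniformly in $D$.

### B. Proof of Theorem 1

In case 1), choose $\max\{\lambda(\rho'),0\}<\mu_1<\mu<R$. In case 2), choose $\lambda(\rho')<\mu_1<\mu<0$. Take $r$ from Proposition 1 with exponent $\mu_1$ and radius $(\rho+\rho')/2$.

Since $r$ is bounded, $J$ is uniformly continuous near its range. By Gronwall's inequality there is $\delta\in(0,(\rho-\rho')/2]$ with the following property. While two trajectories stay within $\delta$ of $r$, the transition matrix of (5) is bounded by $Ce^{\mu(t-s)}$.

Let $[0,\bar t)$ be the maximal interval on which $X$ and all $\hat X_k$, where defined, are at distance less than $\delta$ from $r$. Put $w(s)=U(s-D)$. The plant is (3) with input $w+\zeta$, where
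$$\zeta(s)=w(s-\tilde D(s))-w(s)+d(s).$$

Before $\bar t$, the function $w$ has bounded jumps, spaced at least $T$ apart, and a bounded derivative between them. Its variation on intervals of length $2$ is therefore bounded. By Fubini's theorem, every interval $I\subset[0,\bar t)$ of length at most $1$ satisfies
$$\int_I|\zeta|\,ds\le\varepsilon+\int_I\operatorname{Var}(w;[s-\varepsilon,s])\,ds\le C\varepsilon .$$

Put $\kappa=\varepsilon\max\{1,e^{\mu D}\}$. The difference $X-\hat X_k$ starts with norm at most $\varepsilon$. It obeys (5) with forcing $B\zeta$ for at most $D+T$ time units. Summing over unit intervals gives
$$\|X-\hat X_k\|\le C\kappa .$$
The same argument bounds $\xi=X-r$ by $C\kappa$ before time $D$. On $[t_k+D,t_{k+1}+D)$ we have
$$\dot\xi=(A(s)+BK)\xi+BK(\hat X_k-X)+B\zeta .$$
Lemma 1-2) now gives $\|\xi\|\le C\kappa$ throughout $[0,\bar t)$.

If $\kappa$ is small enough, all these trajectories stay within $\delta/2$ of $r$, and each new predictor starts within $\varepsilon\le\delta/4$ of $X$. Hence $\bar t=\infty$ and $|e|\le\rho$. In case 1), $\kappa\to0$ as $D\to\infty$. In case 2), $\kappa=\varepsilon$. ∎

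## V. Optimality among all causal controllers

### A. Main results

**Theorem 2.** Let $0<\rho<\rho'$ and $0<R<\lambda(\rho')$.

1) For all large $D$, $E(D,e^{-RD})\ge\rho$.

2) Suppose that $u_0$ is not constant. There is $\rho_0>0$, depending only on the follower and the leader, such that $\rho<\rho_0$ implies $E_{\rm m}(D,e^{-RD})\ge\rho$ for all large $D$. If $n=1$, one can take
$$\rho_0=\tfrac12(\sup y_0-\inf y_0). \tag{8}$$

*Proof.* See Section V-B. ∎

For $R>0$, put $\rho_R=\inf\{\rho\ge0:\lambda(\rho)<R\}$, with $\inf\emptyset=\infty$. Call $R$ *regular* if $\lambda$ is not identically $R$ on any interval of positive length. All but countably many $R$ are regular, and $\lambda$ has at most countably many discontinuities.

**Theorem 3.** For the system (1)–(2), the following hold.

1) At every continuity point $\rho>0$ of $\lambda$,
$$\lim_{D\to\infty}\frac1D\ln\frac1{\varepsilon^*(D,\rho)}=\max\{\lambda(\rho),0\}. \tag{9}$$

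2) For every regular $R>0$,
$$\lim_{D\to\infty}E(D,e^{-RD})=\rho_R. \tag{10}$$

3) Suppose that $u_0$ is not constant. Then 1) also holds for $\varepsilon^*_{\rm m}$ when $\rho<\rho_0$, and 2) also holds for $E_{\rm m}$ when $\rho_R\le\rho_0$.

4) If $n=1$, then $\lambda$ is continuous and
$$\lambda(\rho)=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\min_{|x-y_0(t)|\le\rho}f'(x)\,dt. \tag{11}$$
Moreover, $E_{\rm m}(D,e^{-RD})\to\min\{\rho_R,\rho_0\}$ for every regular $R$, with $\rho_0$ given by (8).

*Proof.* 1) If $R>\max\{\lambda(\rho),0\}$, continuity gives $\rho'<\rho$ with $\lambda(\rho')<R$. Theorem 1 yields $\varepsilon^*\ge e^{-RD}$ for large $D$. If $0<R<\lambda(\rho)$, apply Theorem 2 at a tolerance slightly larger than $\rho$. Since $E$ is nondecreasing in $\varepsilon$, this gives $\varepsilon^*\le e^{-RD}$. Together with $\varepsilon^*\le1$, these bounds prove (9).

2) Theorem 1 gives $\limsup E\le\rho_R$. Regularity and monotonicity give $\lambda>R$ on $[0,\rho_R)$. Hence Theorem 2 gives $\liminf E\ge\rho_R$.

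3) Repeat these arguments with Theorem 2-2) and $E_{\rm m}\le E$.

4) Here $\ln\Phi_r(t+\tau,t)=\int_t^{t+\tau}f'(r)\,ds$. On any window, a measurable minimizing deviation from $y_0$ can be approximated in $L^1$ by smooth deviations bounded by $\rho$. The integrand in (11) is almost periodic, so its mean exists uniformly in the starting time. It is also continuous in $\rho$, uniformly in $t$. This proves (11) and continuity.

Finally, the follower can rest at the midpoint of the range of $y_0$ under a constant input, on which the mismatch has no effect. Thus $E_{\rm m}\le\min\{E,\rho_0\}$. If $\rho_0>0$, then $y_0$ is not monotone, so $u_0$ is not constant. Theorem 2-2) supplies the matching lower bound. ∎

**Remark 2.** The graph and the sampling periods do not enter (9) or (10). The proof of Theorem 2 uses only that an input already issued cannot depend on later uncertainty. It therefore also covers a centralized controller that measures every agent continuously.

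### B. Proof of Theorem 2

Let $\mathcal A_\rho(t)$ be the closed convex hull of $\{J(x):|x_1-y_0(t)|\le\rho\}$. Let $\mathcal M_\rho(t,\tau)$ be the set of transition matrices over $[t,t+\tau]$ of all measurable selections $A(s)\in\mathcal A_\rho(s)$.

The first step shows that actual motions reproduce these matrices. It uses dither, in the spirit of [16], [17].

**Proposition 2.** If $0\le\rho<\rho'$, every element of $\mathcal M_\rho(t,\tau)$ is a limit of matrices $\Phi_r(t+\tau,t)$ of $\rho'$-motions.

*Proof.* See Appendix C. ∎

Consequently, all these matrices have large norm when $\lambda(\rho')>0$. However, each could expand a different direction. The second step finds a single pair of coordinate systems that detects the growth of all of them.

**Proposition 3.** Let $0<\rho<\rho'$ and $R<\lambda(\rho')$. There are a set $\mathcal K\subset\{1,\dots,n\}$, weights $c_k>0$ with $\sum_{k\in\mathcal K}kc_k=1$, and $\tau_0$ with the following property. For every $t$ and every $\tau\ge\tau_0$, there are orthogonal matrices $P,Q$ such that
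$$\prod_{k\in\mathcal K}|p_k(QMP)|^{c_k}\ge e^{R\tau}\qquad\text{for all }M\in\mathcal M_\rho(t,\tau). \tag{12}$$
In particular, none of these minors vanishes.

*Proof.* See Appendix D. ∎

**Proposition 4.** Let $0<\rho<\rho'$ and $R<\lambda(\rho')$. There are $C$ and $\tau_0$ such that the following holds for every $t$, every $\tau\ge\tau_0$ and every bounded input $w$. If all solutions of (3) that start at time $t$ in a ball of radius $\varrho$ satisfy $|e|\le\rho$ on $[t,t+\tau]$, then $\varrho\le Ce^{-R\tau}$.

*Proof.* Let $\Psi$ be the flow map over $[t,t+\tau]$. At each point of the ball, its derivative $\Psi'$ belongs to $\mathcal M_\rho(t,\tau)$. The set $\{x:|x_1-y_0(s)|\le\rho\}$ is convex. Hence (5) gives, for any two points of the ball,
$$\Psi(x)-\Psi(x')=M(x-x')\quad\text{for some }M\in\mathcal M_\rho(t,\tau). \tag{13}$$
By Lemma 1-1), the image of the ball has diameter at most a constant $C_0$.

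Let $x_c$ be the center of the ball, and let $Z$ be the coordinate cube centered at $0$ with side $a=\varrho/\sqrt n$. With $P,Q$ from Proposition 3, define $\psi(z)=Q\Psi(x_c+Pz)$ on $Z$.

Fix $k\in\mathcal K$ and freeze $z_{k+1},\dots,z_n$. The map
$$(z_1,\dots,z_k)\mapsto(\psi_1,\dots,\psi_k)$$
is injective. Indeed, by (13), each of its increments is obtained by applying the leading $k\times k$ block of some $QMP$, and that block is invertible. Its image has volume at most $C_0^k$.

Change variables, and then average over the frozen coordinates. This gives
$$\frac1{|Z|}\int_Z|p_k(\psi'(z))|\,dz\le(C_0/a)^k .$$
By (12) and Jensen's inequality,
$$R\tau\le\sum_{k\in\mathcal K}\frac{c_k}{|Z|}\int_Z\ln|p_k(\psi'(z))|\,dz\le\sum_{k\in\mathcal K}kc_k\ln\frac{C_0}a=\ln\frac{C_0}a .$$
Thus $\varrho\le\sqrt n\,C_0e^{-R\tau}$. ∎

**Remark 3.** Suppose that one input keeps an open set of initial states within tolerance $\rho$ forever. Proposition 4 shows that $\lambda(\rho')\le0$ for every $\rho'>\rho$, even if the trajectories are chaotic. When $\lambda(\rho')>0$, it also shows that exponentially accurate initialization is necessary if the tolerance must hold from time $0$.

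The last step shows that the controller must vary its input.

**Proposition 5.** Suppose that $u_0$ is not constant. There is $\rho_0>0$, given by (8) if $n=1$, with the following property. For each $\rho<\rho_0$ there are $h$ and $I_j$ as in Lemma 1-3), compact intervals $I_j'$ in the interior of $I_j$, a constant $c'>0$, and arbitrarily large times $t_0$ such that
$$\operatorname{osc}_{t_0+I_j'}w\ge c',\qquad j=1,\dots,n,$$
for every solution of (3) with $|e|\le\rho$ on $[t_0,t_0+h]$.

*Proof.* See Appendix E. ∎

We now prove Theorem 2. Choose $R_1\in(R,\lambda(\rho'))$ and put $\varepsilon=e^{-RD}$. Fix a design, a time $t_0$, and the uncertainty before $t_0$. Then $w(t)=U(t-D)$ is already determined for $t\le t_0+D$.

We claim that, for large $D$, some continuation of the uncertainty gives $|e|>\rho$ somewhere on $[t_0,t_0+D]$. Suppose that none does.

*1) Disturbance.* Take $\tilde D=0$ and $d=\varepsilon\sum_j\theta_j\mathbf 1_{t_0+I_j}$, where $\theta\in[0,1]^n$. By Lemma 1-3), the resulting states at $t_0+h$ contain a ball of radius $c\varepsilon$. Under the common input $w$, all solutions from this ball satisfy $|e|\le\rho$ until $t_0+D$. Proposition 4 gives
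$$c\,e^{-RD}\le Ce^{-R_1(D-h)}, \tag{14}$$
which is false for large $D$.

*2) Mismatch alone.* Take $t_0$ from Proposition 5, and take $D>h$ so large that $I_j'+[0,\varepsilon]\subset I_j$. The continuation $\tilde D=0$ shows that $\operatorname{osc}_{t_0+I_j'}w\ge c'$.

Consider a grid of step $\varepsilon$. Its closed cells that meet $t_0+I'_j$ cover this interval, and consecutive cells share an endpoint. The oscillations of $w$ on these cells therefore sum to at least $c'$. Integration over the grid offset gives
$$\int_{t_0+I_j}\operatorname{osc}_{[t-\varepsilon,t]}w\,dt\ge c'\varepsilon .$$

For a finite set $\Lambda\subset[0,\varepsilon]$, put
$$w^+(t)=\max_{s\in\Lambda}w(t-s),\qquad w^-(t)=\min_{s\in\Lambda}w(t-s).$$
Both inputs are produced by Borel mismatches. By right continuity and monotone convergence, $\Lambda$ can be chosen so that $\int_{t_0+I_j}(w^+-w^-)\,dt\ge c'\varepsilon/2$ for every $j$. Choose $\alpha_j\in(0,1]$ so that
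$$\eta_j=\alpha_j(w^+-w^-)\mathbf 1_{t_0+I_j}$$
has integral $c'\varepsilon/2$.

On $t_0+I_j$, switch rapidly between $w^-$ and $w^+$, using $w^+$ for a fraction $\alpha_j\theta_j$ of the time. Use $w^-$ on the rest of $[t_0,t_0+h]$, and $w$ afterwards. As the switching becomes faster, the inputs on $[t_0,t_0+h]$ converge weakly to $w^-+\sum_j\theta_j\eta_j$. The limiting solutions still satisfy $|e|\le\rho$ until $t_0+D$. Lemma 1-3) and Proposition 4 again give (14), a contradiction.

The threshold on $D$ does not depend on the design, on $t_0$ or on the past. Apply the claim successively on disjoint windows with $t_0\to\infty$. This constructs one uncertainty for which $\limsup_{t\to\infty}|e(t)|\ge\rho$. ∎

## VI. Examples

Both examples are evaluated analytically, with $y_0=\sin t$.

*Example 1.* Let $n=1$ and $f(x)=ax+b\sin x$ with $b>0$. For $0\le\rho\le\pi-1$, formula (11) gives
$$\lambda(\rho)=a+\frac b\pi\int_0^\pi\cos(\sin t+\rho)\,dt\approx a+0.953\,b\cos(\rho+0.639).$$
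The follower simulated in [1] has $a=1$ and $b=0.1$. For this leader, its margin exponent tends to about $1.077$ as $\rho\to0$.

For $a=0$ and $b=1$, the optimal error at level $e^{-RD}$ tends to
$$\rho_R\approx\arccos(R/0.953)-0.639\qquad\text{for }0<R<\lambda(0)\approx0.765,$$
and to $0$ for larger $R$. Since $\rho_R<1=\rho_0$, the mismatch alone gives the same limit. For tolerances above approximately $0.932$, the margin is bounded below independently of $D$.

*Example 2.* Let
$$\dot X_1=X_2,\qquad \dot X_2=-X_1+\sin X_2+w .$$
The trace of $J$ is $\cos X_2$. Liouville's formula gives $\lambda(0)\ge0.38$, and $\lambda(\rho)\ge-1/2$ for all $\rho$. At $X_2=\pi$, the Jacobian is a constant matrix whose eigenvalues have real part $-1/2$. By Proposition 2,
$$\lambda(\rho)=-\tfrac12\qquad\text{for every }\rho>0 .$$
Thus the exact tracking motion is exponentially unstable, yet every positive tolerance admits a margin independent of the delay. A suitable output follows the leader with a small, fast sawtooth of slope $\pi$.

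## VII. Conclusions

For known, globally Lipschitz strict-feedback followers, the least Lyapunov exponent near the leader determines how accurately regulation can be maintained under a long delay. Outside countable sets of parameter values, it gives both the exponent of the robustness margin and the limit of the optimal error. A periodic event-triggered predictor attains both, and no causal controller improves them. The reference may require large inputs, although their bound does not depend on the delay. The optimal margin under prescribed actuator limits, and the margin for global attraction, are not determined here.

## VIII. Appendix

### A. Proof of Lemma 1

An admissible $A$ is the upper shift matrix $A_0$ plus a lower triangular matrix with entries bounded by $\ell$. For $h\le1$, put $\Sigma_h=\operatorname{diag}(1,h,\dots,h^{n-1})$ and $z(s)=\Sigma_h\xi(t+hs)$. Then $\dot\xi=A\xi+Bw$ becomes
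$$z'=(A_0+W(s))z+h^nBw,\qquad \|W(s)\|\le n\ell h .$$
On $[0,1]$, its transition matrix $\Omega(s,s')$ converges to $e^{A_0(s-s')}$ as $h\to0$, uniformly in $A$.

1) If $W=0$ and $w=0$, then $z_1(s)=\sum_jz_j(0)s^{j-1}/(j-1)!$. Hence $\max_{[0,1]}|z_1|\ge c\|z(0)\|$. This persists with $c/2$ for small $h$, which gives the claim.

2) Choose $K_0$ so that $A_0+BK_0$ is Hurwitz. A quadratic Lyapunov function for it tolerates $W$ when $h$ is small. Take $K=h^{-n}K_0\Sigma_h$.

3) Put $s_j=j/(n+1)$. The matrix $V$ with columns $e^{A_0(1-s_j)}B$ is a Vandermonde matrix up to row scaling and order, so it is invertible. Let $I_j/h$ be a short interval around $s_j$.

The derivative of $X(t+h)$ with respect to $\theta_j$ is $qh^{n-1}\Sigma_h^{-1}$ times a weighted average of $\Omega(1,s)B$ over $I_j/h$. Put $V_h=h^{n-1}\Sigma_h^{-1}V$. If these intervals and $h$ are small enough, the derivative of
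$$\theta\mapsto(qV_h)^{-1}X(t+h)$$
is everywhere within $1/2$ of the identity. By the contraction principle, the image of the ball of radius $1/2$ inscribed in $[0,1]^n$ contains a ball of radius $1/4$. Multiplication by $qV_h$ proves 3).

If $n=1$, the derivative of $X(t+h)$ with respect to $\theta_1$ is at least $qe^{-\ell h}$ for every $h$. ∎

### B. Proof of Proposition 1

Put $\delta=\rho-\rho'$ and choose $\mu_0\in(\lambda(\rho'),\mu)$. By (4), there is a $\rho'$-motion, with output $\bar y$, whose transition matrix over some window $[t_*,t_*+\tau]$ has norm at most $e^{\mu_0\tau}$. We can take $\tau$ so large that
$$(\mu-\mu_0)\tau\ge(\ell+|\mu|)(l(\delta)+2).$$

Choose $\delta$-almost periods $a_j$, $j\in\mathbb Z$, with $\tau+2\le a_{j+1}-a_j\le\tau+2+l(\delta)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on the window, and supported in $(t_*-1,t_*+\tau+1)$. Define
$$y(t)=y_0(t)+\sum_j\chi(t-a_j)\big(\bar y(t-a_j)-y_0(t)\big).$$
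The summands have disjoint supports. Hence $|y-y_0|\le\rho$, and every derivative of $y$ is bounded. The associated $r$, $u_r$ and $\dot u_r$ are therefore bounded.

On each translated window, $r$ is a translate of the chosen motion. A window and the following gap, of length $g\le l(\delta)+2$, contribute a factor of at most
$$e^{\mu_0\tau+\ell g}\le e^{\mu(\tau+g)} .$$
The incomplete pieces at the two ends of $[s,t]$ have bounded length. This proves (6). ∎

### C. Proof of Proposition 2

Put $\delta=(\rho'-\rho)/3$ and let $A(s)\in\mathcal A_\rho(s)$. Partition the window into short intervals on which $y_0$ varies by at most $\delta$. On such an interval $I$, fix $t_I\in I$.

The mean of $A$ over $I$ lies in $\mathcal A_{\rho+\delta}(t_I)$. It is therefore arbitrarily close to a finite convex combination of matrices $J(x)$ with $|x_1-y_0(t_I)|\le\rho+\delta$. Subdivide $I$ in the proportions of this combination. We obtain a piecewise constant path $x(s)$ with $|x_1(s)-y_0(s)|\le\rho+2\delta$. As the mesh and the approximation error tend to zero, $J(x(\cdot))$ converges weakly to $A$.

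It remains to treat one fixed piecewise constant path. Refine its partition to mesh at most $\vartheta$. On each cell, let $q(s)$ be the polynomial of degree less than $n$ whose associated state at the left endpoint is the value of $x$ on that cell. As $\vartheta\to0$, the states associated with these polynomials converge uniformly to $x$.

On each cell, put $y=y_0+\chi\,(q-y_0)$. Here $\chi$ is smooth, takes values in $[0,1]$, vanishes near the endpoints, and equals $1$ on a subinterval of relative length $1-\vartheta$. Put $y=y_0$ outside the window.

For small $\vartheta$, this smooth output generates a $\rho'$-motion $r$. Since $J$ is continuous and bounded, $J(r(\cdot))\to J(x(\cdot))$ in $L^1$. The transition matrices therefore converge. ∎

### D. Proof of Proposition 3

The set $\Gamma$ below is a time-varying version of the joint spectrum [18]. Step 4 uses the principle that sending expanded directions into less expanded ones lowers volume growth, which underlies [19], [20]. Extracting a flag from a strictly convex minimization resembles [21]. No theorem from these works is needed.

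For an invertible $M$, put
$$s_k(M)=\ln\|\wedge^kM\|=\sum_{j\le k}\ln\sigma_j(M).$$
Then $s_k(MM')\le s_k(M)+s_k(M')$, and $|\ln\sigma_j(M)|\le\ell\tau$ on $\mathcal M_\rho(t,\tau)$.

Let $\Gamma\subset[-\ell,\ell]^n$ consist of all limits of vectors $\tau_i^{-1}(\ln\sigma_j(M_i))_{j=1}^n$, where
$$M_i\in\mathcal M_{\rho_i}(t_i,\tau_i),\qquad \tau_i\to\infty,\qquad \limsup_i\rho_i\le\rho .$$
This set is nonempty, and it is compact by a diagonal argument. Its elements have nonincreasing coordinates. By Proposition 2, each $\gamma\in\Gamma$ satisfies $\gamma_1\ge\lambda(\rho')$.

*1) Repetition.* Let $\gamma\in\Gamma$ and $\delta>0$. We show that, for all large $\tau$ and every $t$, some $M\in\mathcal M_{\rho+\delta}(t,\tau)$ satisfies
$$s_k(M)\le(\gamma_1+\dots+\gamma_k+\delta)\tau,\qquad k=1,\dots,n. \tag{15}$$

Take a term $M_i$ of a sequence defining $\gamma$ that has $\rho_i\le\rho+\delta/2$ and satisfies (15) with $\tau_i,\delta/2$ in place of $\tau,\delta$. For every $(\delta/2)$-almost period $a$, we have $M_i\in\mathcal M_{\rho+\delta}(t_i+a,\tau_i)$.

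Place successive copies of its window in $[t,t+\tau]$, with gaps at most $l=l(\delta/2)$. Use any selection of $\mathcal A_\rho$ on the remainder. The uncovered fraction is at most $l/\tau_i+(\tau_i+l)/\tau$. This is arbitrarily small when first $i$ and then $\tau$ are large. Subadditivity gives (15).

*2) Choice of the weights.* Choose $\beta>0$ with $\lambda(\rho')-n/\beta>R$, and put $H(\gamma)=\sum_je^{\beta\gamma_j}$.

For nonincreasing vectors, write $\gamma'\preceq\gamma$ if every partial sum of $\gamma'$ is at most the corresponding partial sum of $\gamma$. The coordinates of $\nabla H(\gamma')$ are positive and nonincreasing. Summation by parts therefore gives $\nabla H(\gamma')\cdot(\gamma-\gamma')\ge0$ when $\gamma'\preceq\gamma$. By strict convexity,
$$\gamma'\preceq\gamma,\quad\gamma'\ne\gamma\quad\Longrightarrow\quad H(\gamma')<H(\gamma). \tag{16}$$

Let $\gamma^*$ minimize $H$ on $\Gamma$. Define
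$$\pi_j=\frac{e^{\beta\gamma_j^*}}{H(\gamma^*)},\qquad \pi_{n+1}=0,\qquad c_k=\pi_k-\pi_{k+1},\qquad \mathcal K=\{k:c_k>0\},$$
and put $m=\sum_j\pi_j\gamma_j^*$. Then
$$\sum_kkc_k=1,\qquad \sum_kc_k\le1,\qquad \sum_kc_ks_k(M)=\sum_j\pi_j\ln\sigma_j(M).$$
An index $k<n$ belongs to $\mathcal K$ exactly when $\gamma_k^*>\gamma_{k+1}^*$. Also,
$$\gamma_1^*-m\le\sum_j(\gamma_1^*-\gamma_j^*)e^{-\beta(\gamma_1^*-\gamma_j^*)}\le n/\beta,$$
so $m>R$.

Let $\gamma\in\Gamma$ and $0<\theta<1$. Concatenate a block (15) for $\gamma$, of length $\theta\tau$, with one for $\gamma^*$, of length $(1-\theta)\tau$. Letting $\delta\to0$ and $\tau\to\infty$ gives $\gamma'\in\Gamma$ with $\gamma'\preceq\theta\gamma+(1-\theta)\gamma^*$. By (16),
$$H(\gamma^*)\le H(\gamma')\le H\big(\theta\gamma+(1-\theta)\gamma^*\big).$$
Differentiation at $\theta=0$ yields
$$\sum_j\pi_j\gamma_j\ge m\qquad\text{for all }\gamma\in\Gamma. \tag{17}$$

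*3) Finite-time estimates.* For each $\eta>0$ there is $\delta>0$ such that, for all large $\tau$ and every $t$:

(a) every $M\in\mathcal M_{\rho+\delta}(t,\tau)$ satisfies $\sum_kc_ks_k(M)\ge(m-\eta)\tau$;

(b) some $M\in\mathcal M_{\rho+\delta}(t,\tau)$ satisfies $|\ln\sigma_j(M)-\gamma_j^*\tau|\le\eta\tau$ for all $j$.

Indeed, violations of (a) with $\delta\to0$ and $\tau\to\infty$ would produce an element of $\Gamma$ that contradicts (17).

For (b), use the matrices (15) for $\gamma^*$. As $\delta\to0$ and $\tau\to\infty$, every limit of their normalized logarithmic singular values is some $\gamma'\in\Gamma$ with $\gamma'\preceq\gamma^*$. By (16) and minimality, $\gamma'=\gamma^*$.

*4) Insertion between two optimal blocks.* Choose $g>0$ such that $\gamma_k^*-\gamma_{k+1}^*\ge2g$ for all $k\in\mathcal K\setminus\{n\}$. Put
$$m'=\frac{m+R}2,\qquad C_1=\frac{|m'|+n\ell+1}{\min_{k\in\mathcal K}c_k}.$$
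Choose $L\ge1$ with $gL-n\ell\ge C_1+1$. Then choose $\eta\in(0,g/2]$ with $m-(4L+1)\eta\ge m'$, and take $\delta$ from Step 3.

For any $t$ and large $\tau\ge2$, apply (b) on the two adjacent windows of length $L\tau$. This gives
$$M^-\in\mathcal M_{\rho+\delta}(t-L\tau,L\tau),\qquad M^+\in\mathcal M_{\rho+\delta}(t+\tau,L\tau).$$
Write their singular value decompositions as $M^-=P\Sigma^-P'$ and $M^+=Q'\Sigma^+Q$. This defines $P$ and $Q$.

For $k\in\mathcal K$, let $\Pi$ be the orthogonal projection of $\wedge^k\mathbb R^n$ onto the exterior product of the first $k$ coordinate vectors. Then
$$\wedge^k\Sigma^\pm=e^{s_k(M^\pm)}(\Pi+W^\pm),\qquad \|\Pi+W^\pm\|=1,\qquad \|W^\pm\|\le e^{-gL\tau}.$$
For $k<n$, the last bound follows from $\|W^\pm\|=\sigma_{k+1}(M^\pm)/\sigma_k(M^\pm)$. For $k=n$, we have $W^\pm=0$.

Now let $M\in\mathcal M_\rho(t,\tau)$ be arbitrary. Write $p_k=p_k(QMP)$ and $b=2e^{(n\ell-gL)\tau}$. Since $\Pi\,(\wedge^k(QMP))\,\Pi=p_k\Pi$ and $\|\wedge^kM\|\le e^{n\ell\tau}$,
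$$s_k(M^+MM^-)\le s_k(M^+)+s_k(M^-)+\ln(|p_k|+b).$$
Multiply by $c_k$ and sum. Apply (a) to $M^+MM^-$, whose window has length $(2L+1)\tau$, and use the bounds (b) for $M^\pm$. We obtain
$$\sum_{k\in\mathcal K}c_k\ln(|p_k|+b)\ge\big((m-\eta)(2L+1)-2(m+\eta)L\big)\tau\ge m'\tau. \tag{18}$$

It remains to remove $b$. Each logarithm in (18) is at most $(n\ell+1)\tau$, because $|p_k|+b\le3e^{n\ell\tau}$. Hence (18) forces $|p_k|+b\ge e^{-C_1\tau}$ for every $k\in\mathcal K$. On the other hand, the choice of $L$ gives
$$b\le2e^{-(C_1+1)\tau}\le\tfrac12e^{-C_1\tau}.$$
Thus $|p_k|\ge(|p_k|+b)/2>0$. Substitution in (18) yields
$$\sum_{k\in\mathcal K}c_k\ln|p_k|\ge m'\tau-\ln2\ge R\tau$$
for all large $\tau$, uniformly in $t$ and $M$. ∎

### E. Proof of Proposition 5

Choose $t_*$ and a small $h$ such that $\dot u_0\ne0$ on $[t_*,t_*+h]$. Take $I_j$ from Lemma 1, and let $I_j'$ be the middle third of $I_j$. We claim that, for some $c'>0$, no solution of (3) on any $t_*+I_j'$ has both $|e|\le c'$ and $\operatorname{osc}w\le c'$.

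Otherwise, on one of these intervals there is a sequence of solutions whose errors and input oscillations tend to zero. Replace each input by one of its own values, and keep the initial state. By Gronwall's inequality, the outputs still converge uniformly to $y_0$.

Regard the constant input as an additional state $X_{n+1}$ with $\dot X_{n+1}=0$. This gives a globally Lipschitz strict-feedback system of order $n+1$. By (5) and Lemma 1-1), the extended states form a uniform Cauchy sequence on a subinterval. The limit has output $y_0$ and a constant input, which contradicts $\dot u_0\ne0$.

Now put $\rho_0=c'/2$ and $t_0=t_*+a$, where $a$ is any large $(c'/2)$-almost period. The conclusion follows because (3) is time-invariant.

For $n=1$, take $\rho_0$ from (8) and put $\delta=(\rho_0-\rho)/4$. Choose a compact interval $I_1'\subset(0,h)$, with $h$ large, that contains three increasing times at which $y_0$ is within $\delta$ of its supremum, its infimum and its supremum, respectively.

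A scalar solution with constant input is monotone, so it cannot stay within $\rho+2\delta$ of $y_0$ on $I_1'$. By Gronwall's inequality, a solution whose input oscillation is at most a small $c'$ is within $\delta$ of such a monotone solution. It therefore cannot stay within $\rho+\delta$ of $y_0$. Any large $\delta$-almost period can be taken as $t_0$. ∎
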